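# Sharp step-length thresholds for the approximate Bregman proximal gradient algorithm with arbitrary line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Bregman proximal gradient algorithm (ABPG) replaces the Bregman distance by its Hessian approximation and relies on a line search, which may lengthen the step. We determine what a line search can achieve when the objective is linear and the kernel is the logarithmic barrier of $n$ inequalities. ABPG is then Dikin's affine scaling method. From the analytic center, steps of local length of order $n^{-1/2}$ halve the optimality gap in $O(n)$ iterations. We prove that this length is a sharp threshold. On a single linear program, every choice of steps of length at least $n^{-1/2+\varepsilon}$ needs $\exp(n^{\Omega(\varepsilon)})$ iterations to close one percent of the gap. The only other restriction is an exponentially weak fraction-to-boundary rule. For lengths proportional to $k^{-\kappa}$, the threshold is $\kappa=1/2$. With no restriction on the steps, $\Omega(n/\log n)$ iterations are necessary, already in the plane.

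## 1 Introduction

We study linear programs
$$\min_{x\in P}\ f(x):=-\langle c,x\rangle,\qquad P=\{x\mid s_i(x):=b_i-\langle a_i,x\rangle\ge0,\ i=1,\dots,n\},\tag{1}$$
where $P$ is bounded and has nonempty interior. The kernel is $\phi=-\sum_i\log s_i$, and its minimizer is the analytic center.

Problem (1) is the simplest case for the Bregman proximal gradient algorithm [3, 4], since $f$ is smooth relative to $\phi$ with every constant. One exact Bregman step of size $\lambda$ from the center leaves a gap of at most $n/\lambda$. See [5] for recent results on exact steps with logarithmic barriers. Exact steps are expensive, so Takahashi and Takeda [2] introduced ABPG, which uses $\tilde D_\phi(y,x)=\frac12\langle\nabla^2\phi(x)(y-x),y-x\rangle$ instead. Fujiki, Takahashi and Takeda [1] added a relaxed Armijo search that expands the step (ABPG-VMA) and observed large speedups. Their analysis assumes interior accumulation points. It leaves open how long a step the approximation tolerates, and how much the best line search can gain.

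On (1), ABPG is the affine scaling method [6, 7]. That method converges for step fractions up to $2/3$ [8] and can fail for the fraction $0.999$ [9]. Megiddo and Shub [10] showed that its trajectories can pass all vertices of a Klee–Minty cube when the starting point tends to the boundary. It has long been suspected not to be polynomial [11]. Its primal–dual relative is polynomial with very short steps [12], and path following needs $O(\sqrt n\log(n/\varepsilon))$ Newton steps for relative accuracy $\varepsilon$ [13]. These results concern particular step rules or starting points.

We prove lower bounds from the analytic center, two of which hold simultaneously for adaptive, randomized and omniscient line searches. The length of a step is $(2\tilde D_\phi(x^{k+1},x^k))^{1/2}$. As a benchmark, steps of length $1/(15\sqrt n)$ halve the gap in $225n$ iterations (Proposition 4).

- **Longer steps fail (Theorem 12).** Let $n\rho^2\ge C(\log n)^{13}$. There is one instance on which all sequences of steps of length at least $\rho$ need $\exp(\Omega((n\rho^2)^{1/13}))$ iterations to close one percent of the gap. We assume only that no step shrinks a slack by an exponentially large factor. The bound is superpolynomial already for $\rho=(\log n)^7/\sqrt n$.
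- **Diminishing steps have a threshold (Theorem 13).** Lengths $\frac12(k+1)^{-\kappa}$ give a polynomial method for $1/2<\kappa<1$, and need $\exp(n^{\Omega(1)})$ iterations for $0<\kappa<1/2$.
- **No line search improves much on the benchmark (Theorem 6).** Arbitrary steps need $\Omega(n/\log n)$ iterations, against $O(\sqrt n\log n)$ for path following.

The proofs use the sign of the approximation error. Exact steps move $\nabla\phi$ along a straight line [14]. Approximate steps add a drift toward the facets whose slacks are changing, so passing corners pushes the iterate toward the boundary. We construct an exponentially long edge path along which this drift sustains itself. The folded path follows the idea of the Klee–Minty and Goldfarb cubes [15, 16]. Repeating constraints to displace the center is the device of [17].

Section 2 derives the drift. Section 3 constructs the instances, Section 4 proves the bounds, and Section 5 concludes.

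**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|h\|_x^2=\langle\nabla^2\phi(x)h,h\rangle$, and $\mathrm{gap}_k=f(x^k)-\min_Pf$. The symbol $\Delta$ denotes the change in one step. The letter $C$ denotes absolute constants. A *block* is a set of consecutive steps.

## 2 Preliminaries

### 2.1 Runs of ABPG

**Definition (Runs).** A *run* is a sequence in $\operatorname{int}P$ that starts at the analytic center $x^0$ and satisfies
$$x^{k+1}=x^k+\alpha_k\nabla^2\phi(x^k)^{-1}c$$
for arbitrary $\alpha_k>0$. Put $u_i^k=1-s_i(x^{k+1})/s_i(x^k)$. The *length* of step $k$ is $\|u^k\|=\|x^{k+1}-x^k\|_{x^k}$. The *path* of a run joins consecutive iterates by segments.

**Remark.** If $\lambda(\max_Pf-\min_Pf)<1$, the ABPG subproblem has the interior solution $x+\lambda\nabla^2\phi(x)^{-1}c$. Every feasible step satisfies the Armijo condition of [1]. Hence ABPG-VMA generates a run, and expands each step until feasibility or the cap $t_{\max}$ stops it.

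### 2.2 Charges, Impulses and Drift

The *charge* of constraint $i$ is $\sigma_i=1/s_i$. Its *impulse* in step $k$ is $\iota_i^k=\sigma_i^ku_i^k=-(\sigma_i^k)^2\Delta s_i$. At the point $x^k+\theta\Delta x$, where $0\le\theta\le1$, its *drift* is
$$E_i=\sigma_i-\sigma_i^0-\sum_{l<k}\iota_i^l-\theta\iota_i^k .$$

**Lemma 1.** Every run has the following properties.

1. The *balance equation* $\sum_i\iota_ia_i=\alpha c$ holds, and $\|u\|^2=\alpha\langle c,\Delta x\rangle$.
2. If $\sum_i\pi_ia_i=\alpha c$, then $\|u\|\le\|(\pi_is_i)_i\|$. If $\langle c,h\rangle=1$, then $\|u\|\le\langle c,\Delta x\rangle\|h\|_x$.
3. On a part of a step that changes $s_i$ from $s$ to $s'$, the drift $E_i$ grows by at least $(s'-s)^2/(s^2s')$. Equality holds for a complete step.
4. For $x\in P$, we have $\sum_is_i(x)\sigma_i^0=n$. In particular, $\sigma_i^0\le n/\max_Ps_i$.

*Proof.* Item 1 restates $\nabla^2\phi(x)\Delta x=\alpha c$. It gives $\|u\|^2=\sum_i\pi_is_iu_i$ and $\alpha=\sum_iu_i\sigma_i\langle a_i,h\rangle$, so item 2 follows from the Cauchy–Schwarz inequality. Along a step, $\sigma_i$ is convex in $\theta$ with initial slope $\iota_i$. Hence $E_i$ grows by at least $1/s'-1/s+(s'-s)/s^2$, which is item 3. Item 4 follows from $\sum_i\sigma_i^0a_i=0$. ∎

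### 2.3 Drift at a Corner

Let $Q$ be the total charge of a group of constraints. A *token* $\bar Q$ of the group is a positive function that equals its total drift plus a constant. Tokens are nondecreasing.

Fix two members with slacks $s,s'$, and put $\xi=s-s'$. Consider a part of the path, and let $H$ be the value of $\bar Q$ at its end. We call it a *window* if, on this part:

- $\xi$ runs from $-1/H$ to $0$ without leaving $[-1/H,0]$;
- $|Q-\bar Q|\le\bar Q/10$;
- the other members have total charge at most $H/20$.

The window is *regular* if $\bar Q>H/2$ at its start. On any other window, $\bar Q$ at least doubles.

**Lemma 2.** On a regular window, $s,s'\in[0.9/H,6/H]$. On any window, $\log\bar Q$ grows by at least

1. $1/(432J)$, if the window consists of $J$ steps or parts of steps;
2. $\theta/1000$, if $\theta\le1/8$ and the complete steps with $|\Delta\xi|<\theta/H$ have $\sum|\Delta\xi|\le1/(4H)$.

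*Proof.* We may assume regularity. Then $0.4H\le1/s+1/s'\le1.1H$ and $|s-s'|\le1/H$, which gives the bounds on the slacks. By Lemma 1(3), $\bar Q$ grows by at least $\frac{H^3}{432}\sum(\Delta\xi)^2$. Also $\sum|\Delta\xi|\ge1/H$, so item 1 follows from the Cauchy–Schwarz inequality. At most two steps are incomplete. In item 2, the terms with $|\Delta\xi|\ge\theta/H$ therefore sum to at least $1/(2H)$, and the growth is at least $\theta H/864$. ∎

## 3 Proposed Instances: A Starter and a Trap

In both instances the objective is $f=-z$, where $z$ is one of the variables.

### 3.1 The Starter

Let $Y=10^6$. Take positive integers with $m_1\le m_2$, $m_2\ge2Y$ and $M\ge600Y(m_1^2+m_2)$. Let $T$ consist of the *coarse grid* $\{i/m_1\}_{i=0}^{m_1}$, the *fine grid* $\{2+i/m_2\}_{i=0}^{m_2}$, and the point $5$. The *planar instance* has the constraints
$$-1\le z\le1004,\qquad v\le Y\ \ (M\text{ copies}),\qquad v\ge tz-t^2/2\quad(t\in T).\tag{2}$$
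The last family is indexed by $t$ and forms the *starter group*.

### 3.2 The Trap

Let $d$ exceed a sufficiently large absolute constant, and let $q,m\ge d$ be integers. Put
$$N=2^d,\quad R=2q+d,\quad K=2^{5d^2},\quad\Theta=K^{4R+4},\quad\epsilon=\Theta^{-5},\quad\eta=\epsilon^{d+2},$$
$$\ell=\frac{1000}{N(R+1)},\qquad\beta_j=500(\epsilon/2)^{j-1},\qquad\psi_i(p)=ip-\frac{i(i+1)}2 .$$
Note that $\psi_i(p)-\psi_{i-1}(p)=p-i$.

The *full instance* has additional variables $y_1,\dots,y_{d+1}$ and $p_1,\dots,p_d$. Write $y_0=1004-z$ and $\Sigma=\sum_{j=1}^{d+1}y_j$. In (2), replace the constraint $t=5$ by $v\ge5z-25/2+\eta\Sigma$. Then add the *trap constraints*, for $1\le j\le d$:
$$\begin{aligned}
&y_j\ge\pm\epsilon(y_{j-1}-\beta_j)+\eta\psi_i(p_j)&&(0\le i\le m),\\
&y_{d+1}\ge\epsilon^{d+1}\ell\,\psi_r\!\Big(\frac{y_d}{\epsilon^d\ell}\Big)+\eta\!\!\sum_{1\le j'\le\min(d,\,r-q)}\!\!p_{j'}&&(0\le r\le R),\\
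&\eta p_j\ge0,\qquad\eta(m+1-p_j)\ge0,\qquad\Sigma\le1 .
\end{aligned}\tag{3}$$
We always assume that the total number of constraints satisfies $n\le4^d$. The data are rational, with encoding length polynomial in $n$. Every slack has its maximum over $P$ in $[\eta,2Y]$, and the optimal value of $z$ is $1004$.

The first line of (3) is *group $j$*, also called *level $j$*. It has two *branches*, $+$ and $-$. The second line is group $d+1$, the *driver*. The two bounds on $p_j$ are its *walls*, which receive the indices $i=-1$ and $i=m+1$.

Define $\hat y_0=1004-z$ and $\hat y_j=\epsilon|\hat y_{j-1}-\beta_j|$ for $z\in[4,1004]$. The function $\hat y_d$ sweeps the interval $[0,(R+1)\epsilon^d\ell]$ exactly $N$ times. Neglecting the $\eta$ terms, each $z$ determines a *pattern*: the binding branch of each level and the binding driver constraint. The pattern changes exactly at the *corners* $z=4+l\ell$, and distinct pieces between corners have distinct patterns.

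At a corner, one *active* group passes from an *old* branch to a *new* one. For the driver, a branch is a single constraint. *Cell $l\ge1$* is the set where $4+(l-\frac12)\ell\le z<4+(l+\frac12)\ell$.

The cells form *sweeps*, each consisting of $R$ driver cells followed by one level cell. The driver cell between the constraints $q+j-1$ and $q+j$ is the *shake of $j$*. The first $q$ and the last $q$ driver cells of a sweep are *plain*. We will see that plain cells increase the driver's token, and that shakes make the other tokens keep up with it.

Call a constraint *tight* if its slack is less than $\eta/2$, and *loose* otherwise.

**Lemma 3 (Tight constraints).** Let $x$ be feasible.

1. The indices of the tight constraints of level $j$ and its walls lie in a pair $\{i-1,i\}$.
2. If $z<4+\ell/2$, all tight members of the groups belong to the pattern of the first piece.
3. If every group has a tight member, then $\Sigma\le1$ is loose. If moreover $x$ lies in cell $l$, all tight members belong to the patterns adjacent to corner $l$.

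*Proof.* A tight constraint of index $i$ forces $p_j\in(i-\frac12,i+\frac32)$, which gives item 1.

In item 2, induction gives $y_j\ge2\beta_{j+1}-\epsilon^j\ell/2$ for $j\le d$. Hence the $-$ branches and the driver constraints $r<R$ have slack at least $\epsilon^{d+1}\ell/2>\eta$.

In item 3, tightness gives $y_j\le C\epsilon$ for $j\ge1$, so $\Sigma\le1/2$. In a cell it gives $|y_j-\hat y_j|\le2\eta m^2$ for $j\le d$, by induction. All other corners are at distance at least $\ell/2$ from $z$, and $\hat y_j$ has slope $\pm\epsilon^j$. A constraint outside the two patterns therefore has slack at least $\epsilon^{d+1}\ell/2-Cdm^2\eta>\eta$. ∎

## 4 Complexity Analysis

### 4.1 Short Steps

The following estimate is a primal counterpart of the short-step analysis in [12]. We include it to show that the lower bounds are sharp.

**Proposition 4.** Let a run on any instance of (1) have lengths $\rho_k\le1/2$. Put $L_k=\sum_{l<k}\rho_l$ and $\Pi_k=\exp(2\sum_{l<k}\rho_l^2)$. Then
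$$\log\frac{\mathrm{gap}_0}{\mathrm{gap}_k}\ge\frac{L_k^2}{\Pi_k(n+\sqrt n\,L_k)}.$$

*Proof.* Let $x^*$ be optimal and $W_k=\sum_is_i(x^*)\sigma_i^k\ge0$. By Lemma 1, $W_0=n$ and $\sum_is_i(x^*)\iota_i^k=\sum_iu_i^k-\alpha_k\mathrm{gap}_k$. Also $\Delta E_i\le2\rho_k^2\sigma_i^k$. Hence
$$W_{k+1}\le(1+2\rho_k^2)W_k+\sqrt n\rho_k-\alpha_k\mathrm{gap}_k,$$
and so $\sum_{l<k}\alpha_l\mathrm{gap}_l\le\Pi_k(n+\sqrt nL_k)$. Step $l$ multiplies the gap by $1-\rho_l^2/(\alpha_l\mathrm{gap}_l)$. The Cauchy–Schwarz inequality completes the proof. ∎

Thus $225n$ steps of length $1/(15\sqrt n)$ halve the gap. For $1/2<\kappa<1$, the lengths $\frac12(k+1)^{-\kappa}$ reach relative accuracy $\varepsilon\le1/2$ in $O((\sqrt n\log(1/\varepsilon))^{1/(1-\kappa)})$ steps.

### 4.2 Properties of the Starter

In this subsection, $Q$ is the charge of the starter group and $\bar Q=M/Y+\sum_{t\in T}E_t$.

Let $t'<t''$ be neighbours in a grid of spacing $w$. Let $z\in[t',t'']$ and $\bar t\in\{t',t''\}$. Comparing slacks gives $s_t\ge(t-\bar t)^2/8$ for all other $t\in T$. Summing over those $t$,
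$$\sum\sigma_t\le30(w^{-2}+m_2),\qquad\sum(t-\bar t)^2\sigma_t^2\le240(w^{-2}+m_2).\tag{4}$$

**Lemma 5.** The following hold for every run on the planar instance, and for the first $N$ steps of every run on the full instance.

1. We have $z^0<0$, $0\le v\le5100$ and $|Q-\bar Q|\le\bar Q/50$.
2. Up to the first iterate with $z>3$, every trap constraint has at most twice its initial charge.
3. Suppose that $\bar Q\ge600(w^{-2}+m_2)$ when $z=(t'+t'')/2$. Then a window with $z\in[t',t'']$ ends there. If its complete steps have length at least $\rho$, where $\rho\le1$, then $\log\bar Q$ grows on it by at least $\rho/8000$.
4. If $\bar Q\ge100m_2^2$ when $z=2$, then at least $m_2/2$ steps are needed to reach $z=3$.

*Proof.* (1) At the center, the $v$-component of $\sum\sigma_ia_i=0$ reads $Q=M/(Y-v)$. The $z$-component gives
$$\frac1{z^0+1}\ge\sum_tt\sigma_t-2\epsilon n^2\ge\frac{m_2}Y-2\epsilon n^2>1,$$
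where the $\epsilon$ term is absent in the planar instance. Thus $z^0<0$. Some starter slack is at most $|T|Y/M\le1$, so $v^0\le1$.

By the $v$-balance, $\Delta v$ lies within $\eta$ of $[0,5\Delta z]$, and inside this interval in the planar case. So $v$ has total variation at most $5030$. By Lemma 1(3), the $M$ copies have total drift $E'\le10^{-4}M/Y$. Summing the $v$-balance gives $Q=M/(Y-v)+\sum_tE_t-E'$, which proves the claim.

(2) While $z\le3$, we have $s_5\ge1$ and so $|\iota_5|\le2Y$. Let $u'$ be the restriction of $u$ to the trap constraints. Among them only level 1 involves $z$, and its charges are at most $4n$ by Lemma 1(4) and induction. Pairing the balance equation with the $(y,p)$-part of the step gives
$$\|u'\|^2\le4\epsilon n^{3/2}\Delta z\,\|u'\|+2Y\eta .$$
Hence $\|u'\|\le\sqrt\epsilon\le1/(4N)$, which closes the induction.

(3) Here $\xi=s_{t'}-s_{t''}=w(z-(t'+t'')/2)$, and the window exists by item 1 and (4). Let $h$ change $(z,v)$ by $(1,t'')$ and fix the other variables. By (4) and items 1 and 2,
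$$\|h\|_x^2\le(1.1wH)^2+2H\le4w^2H^2 .$$
By Lemma 1(2), every complete step in the window has $\Delta\xi\ge\rho/(2H)$. Apply Lemma 2(2) with $\theta=\rho/8$.

(4) By (4), the path passes each of the $m_2$ fine corners at a height less than $w^2/2$ above the lower boundary. A feasible segment that spans three consecutive corners has height at least $w^2/2$ at the middle one. So each step passes at most two. ∎

**Theorem 6 (Unrestricted steps).** For every sufficiently large $n$, there is a planar instance with $n$ constraints on which every run needs $\Omega(n/\log n)$ steps to achieve $\mathrm{gap}_k<0.99\,\mathrm{gap}_0$.

*Proof.* Take $m_2=\lfloor n/(1300Y)\rfloor$ and $m_1=\lfloor\sqrt{m_2}\rfloor$, and choose $M$ so that there are $n$ constraints. The run must pass $z=3$, say within $k$ steps. The $m_1$ coarse windows contain at most $k+m_1$ steps or parts of steps in total. By Lemma 2(1) and the Cauchy–Schwarz inequality, they increase $\log\bar Q$ by at least $m_1^2/(432(k+m_1))$.

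If this is less than $\log m_2$, then $k=\Omega(n/\log n)$. Otherwise $\bar Q\ge600m_2^2$ at $z=2$, and Lemma 5(4) gives $k\ge m_2/2$. ∎

### 4.3 Properties of the Trap

From now on, we consider the first $N$ steps of a run on the full instance. We put $\delta=2^{-d}$ and make the following assumption.

**Assumption A.** We have $u_i^k\le1-\delta$ for all $i$ and all $k<N$.

A quantity is *negligible* if its absolute value is at most $\eta^{-C}$, and $\approx$ means equality up to a negligible term. A quantity is *large* if it is at least $\eta^{-d/2}$. The numbers $n$, $N$, $K$, $1/\delta$ and $\epsilon^{-d-1}$ are at most $1/\eta$. So negligible terms remain negligible when summed over all steps and constraints.

Since $|\iota_i|\le2Y\sigma_i^2$, a constraint with negligible charge has negligible impulse. This applies to all loose constraints. Assumption A gives
$$\sigma_i^{k+1}\le\sigma_i^k/\delta,\qquad\iota_i\le\Delta\sigma_i\le\max(\iota_i,0)/\delta,\qquad\Delta E_i\le|\iota_i|/\delta.\tag{5}$$

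Let $S_j$ be the total impulse of group $j$. For a level, let $D_j$ be the impulse of its $+$ branch minus that of its $-$ branch, and let $\iota_{j,i}$ be the total impulse of index $i$. For the driver, let $D_{d+1}=\sum_rr\,\iota_{d+1,r}$. Put $F=\eta\iota_5+\iota_\Sigma$. For $3<z\le5$, the balance equation gives
$$\begin{gathered}
S_{d+1}=F,\qquad S_j=F+\epsilon D_{j+1},\qquad\iota_3+\iota_5\approx0,\qquad\alpha\approx2\iota_5-\epsilon D_1,\\
\sum_{i=0}^mi\,\iota_{j,i}+\iota_{j,m+1}-\iota_{j,-1}=-\sum_{r\ge q+j}\iota_{d+1,r}.
\end{gathered}\tag{6}$$

At each step, choose for each level a *pair* $\{i-1,i\}$ as in Lemma 3(1). Suppose that $S_j\approx\mu\tau$ and that the last right-hand side in (6) is $\approx\chi\tau$. Solving these two equations gives
$$(\iota_{j,i-1},\iota_{j,i})\approx\tau\cdot\begin{cases}(-\chi,\ \mu),&i=0,\\(i\mu-\chi,\ \chi-(i-1)\mu),&1\le i\le m,\\(\mu,\ \chi-m\mu),&i=m+1.\end{cases}\tag{7}$$

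**Lemma 7 (Entering the trap).** Suppose that the starter token is at least $\eta^{-d}$ when $z=3$. Let $x^{k_*}$ be the first iterate with $z\ge4+\ell/2$. Then $x^{k_*}$ lies in cell 1. Moreover, there is $A_0\ge\eta^{2-d}$ such that, at $x^{k_*}$, every trap group has charge in $[A_0/2,KA_0]$ and every wall has charge at most $KA_0$.

*Proof.* At the first iterate with $z>3$, the trap charges are negligible by Lemma 5(2), and $\sigma_5\le1/\delta$. Hence $\sigma_3\ge\eta^{-d}/2$.

Consider the steps from there to $x^{k_*}$. By Lemma 3(2), $D_j\approx S_j$ for $j\le d$ and $D_{d+1}\approx RS_{d+1}$. So (6) gives $S_j\approx\theta_jF$ with constants $\theta_j\in[1,2]$.

If $\Sigma\le1$ is tight, some group is entirely loose. Then $F\approx0$, $\iota_5\approx\alpha/2$ and $\iota_\Sigma\approx-\eta\alpha/2$. Thus the positive part of $\iota_\Sigma$ is always negligible. By (5), $\sigma_\Sigma$ stays negligible, and hence so does $\iota_\Sigma$. Therefore
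$$F\approx\eta\iota_5\approx\tau:=\frac{\eta\alpha}{2-\epsilon\eta\theta_1}>0.$$

Let $A_0$ be the sum of these $\tau$. Constraint $3$ is loose at $x^{k_*}$, so (5) and $\iota_3\approx-\iota_5$ give $A_0\ge\eta^{2-d}$. The bounds on the charges follow from (5), and from (7) with $\mu=\theta_j$ and $\chi=-1$.

By (5), the largest charge of each group at $x^{k_*}$ belongs to a constraint that was tight one step earlier. These constraints belong to the first pattern, so Lemma 3(3) places $x^{k_*}$ in cell 1. ∎

**Lemma 8 (Impulses in a cell).** Let a step start in a cell with active group $a$, at a point where $z\le5$ and every group has a tight member. Define its *weight* by $\tau=\alpha/\epsilon^{d+1}$ if $a=d+1$, and by $\tau=\alpha/(2\epsilon^a)$ otherwise.

1. We have $S_j\approx\mu_j\tau$, where $\mu_j$ depends only on the cell. It is zero for $j\ge a$, and $\epsilon^d\le|\mu_j|\le2\epsilon$ for $j<a$.
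2. Formula (7) holds with $\mu=\mu_j$. In a shake of $j$ we have $\chi=\pm1$, with a sign that alternates between sweeps. In all other cells, $\chi=0$.
3. There are $\omega_i\ge0$ with $\sum_i\omega_i\approx\tau$ such that the members of the new branch have impulses $\approx\omega_i$, and those of the old branch have impulses $\approx-\omega_i$.

*Proof.* Constraints $3$ and $\Sigma\le1$ are loose, so $\iota_5\approx F\approx0$. Each inactive group has only one branch with tight members, so its $D_j$ is approximately a fixed multiple of $S_j$.

Now (6) gives $S_j\approx0$ for $j\ge a$, $S_j\approx\pm\epsilon^{a-j}D_a$ for $j<a$, and $\alpha\approx\epsilon\,\hat y_{a-1}'(z)D_a$. The new branch has the larger slope in $y_{a-1}$ exactly when $\hat y_{a-1}'>0$. So it has total impulse $\approx\tau$, and the old branch has total impulse $\approx-\tau$. This proves items 1 and 2, and item 3 for the driver.

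For an active level, (7) gives $\iota_{\mathrm{new},i}+\iota_{\mathrm{old},i}\approx0$. The difference $\xi=s_{\mathrm{old},i}-s_{\mathrm{new},i}$ does not depend on $i$. Since $\Delta s=-s^2\iota$, we get
$$\iota_{\mathrm{new},i}\approx\frac{\Delta\xi}{s_{\mathrm{new},i}^2+s_{\mathrm{old},i}^2}.$$
These numbers have a common sign and sum to $\approx\tau$, which proves item 3. ∎

The next lemma controls steps that increase a slack by an unbounded factor.

**Lemma 9 (Release).** Let $U$ be large. Suppose that a constraint has charge at most $U$ at the start of a range of steps, and impulses $\approx-\omega_k$ with $\omega_k\ge0$ in that range. Then the range contains at most $2d$ disjoint blocks with $\sum\omega_k\ge2U$.

*Proof.* We have $\sigma^{k+1}=\Phi(\sigma^k,\iota^k)$, where $\Phi(\sigma,\iota)=\sigma^2/(\sigma-\iota)$. Here $0<\partial_\iota\Phi\le\delta^{-2}$ for $\iota\le(1-\delta)\sigma$, and $0<\partial_\sigma\Phi\le1$ for $\iota\le0$. Let $\tilde\sigma^{k+1}=\Phi(\tilde\sigma^k,-\omega_k)$, with the same initial value $\sigma_\circ$. Then $\sigma^k$ exceeds $\tilde\sigma^k$ by at most a negligible term.

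The quantity $\zeta=\sigma_\circ/\tilde\sigma$ satisfies $\Delta\zeta=\omega_k\zeta^2/\sigma_\circ$. Each block therefore takes $\zeta$ to at least $2\zeta^2$, and after $2d$ blocks $\zeta\ge2^{4^d-1}\ge\delta^{-N}$. By (5), $\sigma_\circ\le\delta^{-N}n/\eta$. From then on the charge is negligible, hence so are the impulses, and no further block exists. ∎

From $x^{k_*}$ on, let $Q_j$ be the charge of group $j$, and let $\bar Q_j$ be the token that equals $Q_j$ at $x^{k_*}$. Write $G=\bar Q_{d+1}$. Let $A$ be $KA_0$ plus the total weight of the steps since $x^{k_*}$. All tokens are at least $\eta^{3-d}$. Our goal is the invariant
$$\bar Q_j\ge\Theta^{-3}A\qquad(1\le j\le d+1).\tag{8}$$
It holds at $x^{k_*}$ by Lemma 7.

**Lemma 10 (Passing a cell).** Suppose that (8) holds at the first iterate of cell $l$ and of all earlier cells. Let $H_\circ$ be the token of the active group at that iterate, and let $I$ be the total weight of the steps that start in the cell.

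1. We have $I\le KH_\circ$, and $A$ and $G$ grow by factors of at most $K^2$. Throughout the cell, $\epsilon A\le\bar Q_j/\Theta$ and $|Q_j-\bar Q_j|\le\bar Q_j/10$.
2. Let $V$ be large. If an initial range of the cell contains at most $b$ disjoint blocks of weight at least $V$, then it has weight at most $(2/\delta)^bV$.
3. If the run leaves the cell, it enters cell $l+1$, and $I\ge H_\circ/2$.
4. In a shake of $j$, the steps whose pair for $j$ contains no wall have total weight at most $2m$ times the final value of $\bar Q_j$.

*Proof.* We argue by induction on the steps, assuming that Lemma 8 has applied so far. The absolute impulses in a group sum to at most $3\tau$, up to a negligible term. So (5) and Lemma 8(1) give
$$\bar Q_j\le4A/\delta,\qquad|Q_j-\bar Q_j|\le3\epsilon A.\tag{9}$$

The new branch was loose just before the cell, so it starts with negligible charge. An impulse is smaller than the corresponding charge. Hence (5) and Lemma 8(3) show that the weight of a step is at most $1/\delta$ times the previous weight in the cell, plus a negligible term. Cut the range greedily into blocks of weight at least $V$. Each block multiplies the sum of $V$ and the accumulated weight by at most $2/\delta$. This proves item 2.

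At most two members of the old branch are initially tight. By Lemma 8(3), the others keep negligible charges and impulses. Put $U=2H_\circ$. A block of weight $5U$ gives $\sum\omega_k\ge2U$ to one of the two. By Lemma 9, there are at most $4d$ such blocks, so
$$I\le10(2/\delta)^{4d}H_\circ\le KH_\circ .$$
The rest of item 1 follows from (5), (8) and (9). In particular, all groups have large charge at the next iterate.

By (5), the largest charges at that iterate belong to constraints that were tight one step earlier. By Lemma 3(3), a step therefore advances by at most one cell. Since $(N+1)\ell\le1$, we have $z\le5$, and the induction continues. The old branch starts with charge $\approx Q_a$ and is loose in cell $l+1$. With (5), this proves item 3.

For item 4, consider $\sum_{i=0}^mi\,\sigma_{j,i}$ if $\chi=1$, and $\sum_{i=0}^m(m-i)\sigma_{j,i}$ if $\chi=-1$. This sum lies in $[0,mQ_j]$. By (5) and (7), it grows by at least $(1-2m\epsilon)\tau$ in the steps in question. In the other steps it falls by at most $2m\epsilon\tau$. Both bounds hold up to negligible terms, and item 1 completes the proof. ∎

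**Lemma 11 (Gain).** In the setting of Lemma 10, suppose that the run completes a driver cell with steps of length at least $\rho$, where $2^{-d}\le\rho\le1$. Put $\gamma=\rho/d^4$.

1. If the cell is plain, $\log G$ grows by at least $\gamma$.
2. If it is a shake of $j$ that starts with one wall of $p_j$ tight and ends with the other wall tight, then $\log\bar Q_j$ grows by at least $m\gamma$.

*Proof.* In case 1, the cell contains a window for the old and new driver constraints. In case 2, $p_j$ crosses $1,\dots,m$, which gives $m$ disjoint windows for level $j$. Fix one window, which we may assume regular. Put $\theta=\rho/d^3$, and call a complete step in it *short* if $\tau\le\theta H$.

The two constraints of the window have impulses of opposite signs and of magnitudes in $[0.9\tau,1.1\tau]$, up to negligible terms. By Lemma 2, $H^2|\Delta\xi|\in[1.4\tau,80\tau]$ up to a negligible term. So it suffices to show that short steps have total weight $O(H/\sqrt d)$. Lemma 2(2) then gives a gain of $\theta/1000\ge\gamma$.

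Let $\pi$ equal $\pm\tau$ on the two driver constraints, the right-hand side of (7) on each pair, and zero elsewhere. It solves the balance equation exactly, so $\rho\le\|(\pi_is_i)_i\|$ by Lemma 1(2).

In each level that is not shaken, let $i_0$ be the index with the largest charge at the start of the cell. By (7), (8) and Lemma 10(1), this constraint keeps at least half of that charge throughout the cell. By (9), its term satisfies $|\pi s|\le\tau/(dH)$. The pair of this level is $\{i_0-1,i_0\}$ or $\{i_0,i_0+1\}$. The neighbour $i_0\pm1$ has $\pi=\mp i_0\mu\tau$ when it belongs to the pair.

Call these neighbours *minor*. In case 2, also call the two driver constraints minor. There are at most $2d+2$ minor constraints. Each has $\pi_i\in\{0,\nu_i\tau\}$ with a constant $\nu_i$, and $|\nu_i|\ge\epsilon^d$ unless $\nu_i=0$.

In a short step, the constraints that are not minor contribute at most $11\tau/H\le\rho/2$ to $\|(\pi_is_i)_i\|$. Hence some minor constraint has $|\pi_i|s_i\ge\rho/(3\sqrt d)$, and so
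$$\sigma_i\le|\nu_i|V,\qquad V:=3Hd^{-5/2}.$$
Assign the step to this constraint. Every short step has weight at most $V$.

If $\nu_i>0$, the assigned weight is at most $3V$, because after that $\sigma_i>\nu_iV$ by (5). If $\nu_i<0$, apply Lemma 9 from the first assigned step, with $U=|\nu_i|V$. It bounds the assigned weight by $3(2d+1)V$. The total is $O(d^2V)=O(H/\sqrt d)$. ∎

Suppose that the hypothesis of Lemma 7 holds and that (8) holds at the start of every cell that the run reaches. Then $z^k\le5$ for $k\le N$, and hence
$$\mathrm{gap}_k\ge999\ge0.99\,\mathrm{gap}_0\qquad(k\le2^d).\tag{10}$$
The same conclusion holds trivially if the run never reaches $z=4+\ell/2$.

### 4.4 Arbitrary Line Searches

**Theorem 12 (Threshold $n^{-1/2}$).** There is an absolute constant $C$ with the following property. Let $d\ge C$ and $n\le4^d$ be integers, and let $\rho\in(0,1]$ satisfy $n\rho^2\ge Cd^{13}$. Then there is an instance of (1) with $2d+3$ variables, $n$ constraints and encoding length polynomial in $n$ such that every run with
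$$\|u^k\|\ge\rho,\qquad\max_iu_i^k\le1-2^{-d}\qquad(k<2^d)$$
has $\mathrm{gap}_k\ge0.99\,\mathrm{gap}_0$ for all $k\le2^d$.

*Proof.* The assumptions give $\rho\ge2^{-d}$. With $\gamma=\rho/d^4$, choose in this order
$$q=\Big\lceil\frac{6\log K}\gamma\Big\rceil,\quad m=\Big\lceil\frac{\log\Theta}\gamma\Big\rceil,\quad m_2=\Big\lceil\frac{8000\,d\log(1/\eta)}\rho\Big\rceil,\quad m_1=\Big\lceil\frac{8000\log(2m_2)}\rho\Big\rceil .$$
These numbers are $O(d^6/\rho)$, $O(d^{12}/\rho^2)$, $O(d^{10}/\rho^2)$ and $O(d/\rho)$. The construction thus needs $O(d^{13}/\rho^2)$ constraints, and we increase $M$ to reach $n$.

By Lemma 5(3), the coarse grid raises the starter token to at least $1200m_2^2$. The fine grid then raises it to at least $\eta^{-d}$. So Lemma 7 applies. We prove (8) by induction on the cells.

*The driver controls $A$.* By Lemma 11, any $q$ plain cells multiply $G$ by at least $K^6$. Suppose that $A\le K^4G$ at the start of a sweep, as is true at $x^{k_*}$. Each driver cell adds at most $KG$ to $A$. After the driver cells, $A\le(K^{-2}+RK)G\le K^2G$. The level cell then gives $A\le K^4G$ again. Hence $A\le K^5G$ at all times.

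*The levels keep up with the driver.* Fix a level $j$. Let $g_s$ be the value of $G$ at the start of its $s$th shake, and let $g_0$ be the value at $x^{k_*}$. Lemmas 10 and 11 give
$$K^6\le g_s/g_{s-1}\le\Theta .$$
Put $U=g_s/K^2$. By (5), (7) and Lemma 7, each wall of $p_j$ starts shake $s$ with charge at most
$$\delta^{-1}\Big(2K\sum_{s'<s}g_{s'}+3m\epsilon A\Big)\le U .$$

Call shake $s$ *low* if $\bar Q_j\le U$ at its end. Its *target* is the wall $m+1$ if $\chi=1$, and the wall $-1$ if $\chi=-1$. By (7), a wall in the current pair has impulse at least $\tau/2$ if it is the target, and at most $-\tau/2$ otherwise, up to negligible terms.

We claim that a low shake spends weight more than $U$ at its target. Suppose not. By Lemma 10(4), every block of weight $3mU$ then spends weight at least $4U$ at the opposite wall. By Lemma 9, there are at most $2d$ such blocks. Lemma 10(2) gives $I\le3m(2/\delta)^{2d}U<g_s/2$, which contradicts Lemma 10(3).

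So a low shake ends with charge at least $U/3$ on its target. Before the next shake, this wall loses at most $3m\epsilon A\le3m\epsilon K^5\Theta g_s<U/6$, and therefore stays tight. If shakes $s-1$ and $s$ are both low, Lemma 11(2) applies to shake $s$. That shake multiplies $\bar Q_j$ by at least $e^{m\gamma}\ge\Theta\ge g_s/g_{s-1}$.

Regard $x^{k_*}$ as the end of a shake $0$, which is not low by Lemma 7. It follows that
$$\bar Q_j\ge g_s/(K^2\Theta)\quad\text{at the end of every shake }s.$$
Indeed, this is immediate if shake $s$ or shake $s-1$ is not low, and otherwise it is inherited from $s-1$. At the start of every cell, we therefore have
$$\bar Q_j\ge\frac G{K^2\Theta^2}\ge\frac A{K^7\Theta^2}\ge\Theta^{-3}A .$$
This is (8), and (10) completes the proof. ∎

**Remark.** Theorem 12 covers every fixed step fraction in $(0,1)$, including those above $2/3$, and every adaptive choice of fractions in $[\rho,1-2^{-d}]$. It also covers ABPG-VMA with expansion factor $2$ and a cap $t_{\max}$ that does not bind, provided its feasibility test is $\max_iu_i\le1-2^{-d}$. All its steps then have length at least $1/4$.

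### 4.5 Diminishing Step Lengths

In the next theorem, the lengths become exponentially small during the run. The trap still works, because its gains and losses are both proportional to the current length.

**Theorem 13 (Threshold $k^{-1/2}$).** Let $0<\kappa<1/2$. For every sufficiently large $d$, there is an instance of encoding length $d^{O(1)}$ on which the run with lengths $\frac12(k+1)^{-\kappa}$ has $\mathrm{gap}_k\ge0.99\,\mathrm{gap}_0$ for all $k\le2^d$. The constants depend only on $\kappa$.

*Proof.* Take $q=d^5$ and $m=d^{10}$, so that $L:=d\log(1/\eta)=O(d^9)$. Fix an integer $b$ with $\kappa(18+2b)<b$ and $\kappa b>6$. Put
$$\rho=d^{-b},\qquad m_1=m_2=\lceil8000L/\rho\rceil,\qquad M=1200Ym_1^2 .$$
Assumption A holds, and the first $N$ lengths are at least $2^{-d}$.

*The starter.* Suppose that its token is below $\eta^{-d}$ when $z=1$. For $z\le1$, let $\bar t$ be the nearest coarse grid point, and let $h$ change $(z,v)$ by $(1,\bar t)$.

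For $z\in[0,1]$, let $g$ be the distance from $z$ to the nearest midpoint of the grid. Then (4) gives $\|h\|_x\le C/\max(g,\eta^d)$. For $z<0$, we have $s_t\ge t^2/8$, so $\|h\|_x\le Cm_1+1/(z+1)$. Also $z^0+1\ge1/n$.

By Lemma 1(2), steps of length at least $\rho$ reach $z=0$ within $O((m_1+\log n)/\rho)$ iterations, and cross each grid interval within $O(L/\rho)$ iterations. The total is $O(d^{18+2b})$. By the choice of $b$, that many initial steps do have length at least $\rho$. Lemma 5(3) now gives a token of at least $e^L=\eta^{-d}$ at $z=1$, a contradiction.

So Lemma 7 applies. By Lemma 5(4), $k_*\ge m_2/2$, and all later steps have length at most $d^{-6}$. We prove (8) by induction on the cells.

*The driver controls $A$.* Let $r_s$ be the step length and $G_s$ the value of $G$ at the start of sweep $s$. In this sweep, $\Delta E_i\le2r_s|\iota_i|$. The old branch of a cell is discharged completely, so the weight of the cell is $1+O(r_s)$ times the initial charge of the active group. With Lemma 11,
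$$e^{dr_{s+1}}\le G_{s+1}/G_s\le e^{Cd^5r_s}\le2.\tag{11}$$

Let $X_s$ be the largest level token at the start of sweep $s$. By Lemma 8, $X_{s+1}\le(1+Cr_s)X_s+G_s$. By (11), $1+Cr_s\le G_s/G_{s-1}$ for $s\ge2$, so
$$X_{s+1}/G_s\le X_s/G_{s-1}+1 .$$
Initially $X_1\le2KG_1$, and the run meets at most $N$ cells. Hence all tokens are at most $CKG$, and $A\le K^2G$ at all times.

*The levels keep up with the driver.* Fix a level $j$. Call sweep $s$ *low* if $\bar Q_j\le G_s/K$ at its end. Consider a maximal sequence of low sweeps, starting with sweep $s_0$.

Let $I_s$ be the weight of the shake of $j$ in sweep $s$. Let $B_s$ be the charge of its target wall minus that of the other wall, at the end of the sweep. The targets alternate. So (7) and Lemma 10(4) give, for low sweeps,
$$B_s=I_s-B_{s-1}+O(r_sG_s).$$
The last $q$ driver cells of sweep $s$ lie between the shakes $s$ and $s+1$. By Lemma 11, $I_{s+1}-I_s\ge(dr_{s+1}-Cr_s)G_s$. Therefore
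$$B_{s+1}-B_{s-1}\ge(dr_{s+1}-Cr_s)G_s .$$

Sum this inequality over indices $s$ of one parity. Since $r_s$ is nonincreasing, the negative term for $s+2$ is at most half of the positive term for $s$. By (11), $G_{s+3}-G_{s+1}\le Cd^5r_{s+1}G_s$. The wall charges at the beginning of the sequence are $O(K^2G_{s_0})$. Thus every sweep $s$ of the sequence satisfies
$$B_s\ge d^{-5}G_s-K^4G_{s_0}.$$

Once $G_s\ge K^5G_{s_0}$, we have $B_s\ge G_s/K$. Outside the shake, a wall charge changes by $O(m\epsilon A)$, which is far smaller. So each later shake in the sequence moves $p_j$ from one tight wall to the other. By Lemma 11 and (11), the shake in sweep $s$ multiplies $\bar Q_j$ by at least
$$e^{d^6r_{s+1}}\ge G_{s+2}/G_{s+1}.$$

Consequently, $\bar Q_j/G$ falls by a factor of at most $CK^5$ during the whole sequence. It starts at no less than $1/(2K)$. Hence $\bar Q_j\ge K^{-8}G\ge K^{-10}A$ at all times. This implies (8), and (10) completes the proof. ∎

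## 5 Conclusion

For linear programs with the logarithmic kernel, we have located the step length at which the Hessian approximation of the Bregman distance breaks down. It is $n^{-1/2}$ up to polylogarithmic factors, and the critical exponent for diminishing lengths is $1/2$. Above these thresholds, ABPG loses even a polynomial bound for constant relative accuracy. The best possible line search needs $n^{1+o(1)}$ iterations in the worst case, which a constant short step already achieves. Speedups from step expansion, such as those observed in [1], therefore cannot hold for all relatively smooth problems.

The instances use repeated constraints and very large constants, and we did not optimize the exponent $13$. Three questions remain open here: whether the fraction-to-boundary rule can be dropped from Theorem 12, what happens at $\kappa=1/2$, and whether other self-concordant kernels have similar thresholds.
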